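# A Short Convergence Proof for Positive Definite Covariance Estimation With Nonconvex Penalties

Claude

*Autonomous unpublished manuscript*

*Abstract*—This note gives a short proof that the alternating direction method of Wen, Yang, Liu and Qiu for sparse positive-definite covariance estimation has finite length and converges to a stationary point. The three steps of the method are condensed into one inequality between objective values. This inequality yields descent and stationarity at once, and a minimization over a ball then bounds each step by a telescoping term. No subgradient is computed at any iterate. The argument also covers covariance sketching. It uses three conditions that the original proof relies on but the original statement omits, and counterexamples show that the statement is false if any one of them is dropped.

*Index Terms*—Covariance estimation, alternating direction method, Kurdyka–Łojasiewicz inequality, finite length.

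## I. INTRODUCTION

Thresholding a sample covariance matrix gives a sparse estimate, which may be indefinite. Adding an eigenvalue constraint to an $\ell_1$-penalized fit repairs this [2], [3], but keeps the bias of the $\ell_1$-penalty. Wen, Yang, Liu and Qiu [1] combined the constraint with nonconvex penalties and proposed an alternating direction method (ADM) for the resulting problem. Their main convergence result, Theorem 1 of [1], says that the iterates have finite length and tend to a stationary point. Their Theorem 4 is the version for sketched data.

Such results are usually derived from the Kurdyka–Łojasiewicz (KL) inequality in one of two ways. The descent framework of [4]–[7], which [1] follows, needs separate estimates for the decrease, for a subgradient at each iterate, and for the limit of the objective values. The geometric argument of Bolte, Daniilidis, Ley and Mazet [8, Sec. 3.4] treats exact proximal steps in a fixed metric, and rests on an error bound obtained from Ekeland's principle. Proximal sequences in metric spaces are also studied in [9, Sec. 4].

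We show that the objective $L$ and the ADM iterates satisfy

$$L(\mathbf Z^{k+1})+a\|\mathbf Z^{k+1}-\mathbf Z^k\|^2\le L(\mathbf Z)+b\|\mathbf Z-\mathbf Z^k\|^2\quad\text{for all }\mathbf Z \tag{1}$$

with constants $a,b>0$, and that this is all one needs to know about the algorithm. By (1), the next iterate is better than every point in a ball around the current one, with radius proportional to the step. The KL inequality forces a definite decrease within that ball. The proof, given in Appendix A, quotes no convergence theorem, error bound or subdifferential calculus rule.

Section II recalls the algorithm and the earlier proofs. Section III states the theorem, and Section IV shows why its hypotheses are needed. Section V treats sketching, and Section VI concludes.

We write $\|\cdot\|$ for the Frobenius norm of a matrix or a tuple of matrices. The function $\delta_C$ is $0$ on $C$ and $+\infty$ elsewhere. The relation $\mathbf X\succeq0$ means that $\mathbf X$ is symmetric and positive semidefinite. Lower semicontinuous is abbreviated lsc.

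## II. BACKGROUND

### A. The Alternating Direction Method

Let $\mathbf S\in\mathbb R^{d\times d}$ be a sample correlation matrix, let $\rho,\varepsilon>0$, and put $\Omega=\{\mathbf X:\mathbf X\succeq\varepsilon\mathbf I\}$. Throughout, the penalty $g_\lambda$ is a proper lsc function of the off-diagonal entries. It is *element-wise* if $g_\lambda(\mathbf X)=\sum_{i\ne j}p(X_{ij})$. Let $g$ equal $g_\lambda$ on matrices with unit diagonal and $+\infty$ elsewhere.

Write $\mathbf V=(\mathbf V_1,\mathbf V_2)$, $\mathbf Z=(\boldsymbol\Theta,\mathbf V)$ and $\ell(\boldsymbol\Theta)=\frac12\|\boldsymbol\Theta-\mathbf S\|^2$. Problem (9) of [1] is to minimize

$$L(\mathbf Z)=\ell(\boldsymbol\Theta)+g(\mathbf V_1)+\delta_\Omega(\mathbf V_2)+\tfrac\rho2\|\boldsymbol\Theta-\mathbf V_1\|^2+\tfrac\rho2\|\boldsymbol\Theta-\mathbf V_2\|^2. \tag{2}$$

Given weights $c_k,d_k>0$, the ADM sets

$$\mathbf V_1^{k+1}\in\arg\min_{\mathbf V_1}\ g(\mathbf V_1)+\tfrac\rho2\|\boldsymbol\Theta^k-\mathbf V_1\|^2+\tfrac{c_k}2\|\mathbf V_1-\mathbf V_1^k\|^2, \tag{3}$$

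$$\mathbf V_2^{k+1}=\arg\min_{\mathbf V_2}\ \delta_\Omega(\mathbf V_2)+\tfrac\rho2\|\boldsymbol\Theta^k-\mathbf V_2\|^2+\tfrac{d_k}2\|\mathbf V_2-\mathbf V_2^k\|^2, \tag{4}$$

$$\boldsymbol\Theta^{k+1}=\arg\min_{\boldsymbol\Theta}\ L(\boldsymbol\Theta,\mathbf V^{k+1}). \tag{5}$$

Ties in (3) may be broken arbitrarily.

### B. The KL Property

Let $f$ be proper and lsc, with limiting subdifferential $\partial f$. A point is *stationary* if $\partial f$ contains $0$ there. We use one immediate consequence of the definition of $\partial f$:

**(T)** If $h$ is differentiable at $\mathbf W$, $h\le f$ near $\mathbf W$, and $h(\mathbf W)=f(\mathbf W)$, then $\nabla h(\mathbf W)\in\partial f(\mathbf W)$.

The function $f$ has the *KL property* at $\mathbf Z^*$ if there are $r,\eta>0$ and an increasing bijection $\varphi$ of $[0,\infty)$, of class $C^1$ with $\varphi'>0$ on $(0,\infty)$, such that

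$$\varphi'\big(f(\mathbf W)-f(\mathbf Z^*)\big)\operatorname{dist}\big(0,\partial f(\mathbf W)\big)\ge1 \tag{6}$$

whenever $\|\mathbf W-\mathbf Z^*\|<2r$ and $0<f(\mathbf W)-f(\mathbf Z^*)<\eta$. We put $\varphi(+\infty)=+\infty$. A *KL function* has this property wherever $\partial f$ is nonempty. The usual definition [4], [6] asks for a concave $\varphi$ on $[0,\eta)$. It implies ours, by halving $\eta$ and extending $\varphi$ affinely.

Every proper lsc function definable in an o-minimal structure is a KL function in the usual sense [14], [4]. This includes semialgebraic functions and, by [15], functions definable from polynomials and the exponential. We use this fact only to check hypotheses for particular penalties.

### C. Existing Proofs

Written out in full, the descent proof of [1], [6], [7] has five parts:

1. Prove sufficient decrease block by block.
2. Assemble and bound a subgradient of $L$ at each iterate.
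3. Show that $L$ is constant and stationary on the compact set of cluster points.
4. Make the KL inequality uniform near that set.
5. Set aside finite termination, use the concavity of $\varphi$ to obtain a recursion between consecutive step lengths, and sum it.

In [4], [5], an induction near one cluster point replaces the uniformization, while parts 2 and 5 remain. In the proof below, parts 2 and 4 disappear, parts 1 and 3 become substitutions in (1), and part 5 becomes a one-step bound.

The ideas behind this have precedents. Eliminating a block to view an alternating method as a proximal one is classical [13]. Bounding a step by the drop of $\varphi\circ L$ through sublevel sets is the idea of [8], the closest earlier work. Our minimization over a ball is an elementary finite-dimensional form of the slope error bounds of [10], [11]. Testing the slope at an auxiliary point instead of an iterate appears in [12], and the final trapping step goes back to Łojasiewicz. What we add is that (1) suffices for this argument although $a$ and $b$ do not match, and that the ADM satisfies (1).

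## III. CONVERGENCE FOR GENERALIZED NONCONVEX PENALTIES

**Theorem 1.** Let $\{\mathbf Z^k\}$ be generated by (3)–(5) from any starting point. Assume that

- **(A1)** $L$ is a KL function;
- **(A2)** $g_\lambda$ is bounded below or, more generally, $\{\mathbf Z^k\}$ has a cluster point;
- **(A3)** $\bar c:=\sup_k\max(c_k,d_k)<\infty$.

Then

$$\sum_{k=1}^\infty\|\mathbf Z^{k+1}-\mathbf Z^k\|<\infty, \tag{7}$$

and $\mathbf Z^k$ converges to a stationary point of $L$.

*Proof:* Given in Appendix A.

The hard, $\ell_0$, soft, SCAD and $\ell_q$ penalties are nonnegative and definable, for every real $q\in(0,1)$. Since $\Omega$ is semialgebraic, $L$ is then definable too. Thus (A1) and (A2) hold for every penalty listed in [1].

The proof needs the KL property at only one cluster point. It also allows $c_k$ and $d_k$ to tend to zero, whereas the passage from (38) to (39) in [1] needs positive lower bounds on them.

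## IV. NEED FOR THE HYPOTHESES

The statement printed in [1] asks only that $g_\lambda$ be a proper lsc KL function, but its proof uses (A1)–(A3). Inequality (43) there needs bounded weights, and Lemma 3 there needs bounded iterates. The last step uses the KL property of $L$, which is asserted to follow from that of $g_\lambda$. The next result shows that this implication fails, and that the printed statement is false unless it is read with such conditions.

**Proposition 1.** Let $\mathbf S=\mathbf I$, $\rho=1$ and $\varepsilon=1/2$.

(i) For $d=5$ there are a continuous, nonnegative, element-wise KL penalty, weights $c_k$ taking two positive values, and a starting point such that, with $d_k=1$, the iterates do not converge.

(ii) Under (A1) and (A3) alone, the iterates can tend to infinity.

(iii) Under (A1) and (A2) alone, they can converge to a nonstationary point.

*Proof:* Given in Appendix B. The proof of Theorem 1 does not depend on it.

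## V. EXTENSION TO COVARIANCE SKETCHING

Let $\mathbf Y$ be the sample covariance of data compressed by $\mathbf A\in\mathbb R^{m\times d}$. Up to the names of the variables, problem (25) and algorithm (26)–(28) of [1] are (2)–(5) with

$$\ell(\boldsymbol\Theta)=\tfrac12\|\mathbf Y-\mathbf A\boldsymbol\Theta\mathbf A^T\|^2,\qquad g=g_\lambda. \tag{8}$$

**Theorem 2.** In the setting (8), assume (A1) and (A3). From any starting point, either $\|\mathbf Z^k\|\to\infty$, or (7) holds and $\mathbf Z^k$ converges to a stationary point of $L$. The latter is the case whenever $L$ is coercive.

*Proof:* Given in Appendix A.

The proof in [1] takes coercivity for granted. It does hold for the soft and $\ell_q$ penalties if $\mathbf A$ has no zero column. Indeed, on a sublevel set of $L$, the off-diagonal entries of $\mathbf V_2$ and $\operatorname{tr}(\mathbf A\mathbf V_2\mathbf A^T)$ are bounded. Hence so is the positive diagonal of $\mathbf V_2$, and with it $\mathbf Z$.

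In general the first alternative can occur. Take $d=2$, $\mathbf A=(1,0)$, $\mathbf Y=\varepsilon$ and $p(x)=(x-1)^2$. Then $L$ is convex, semialgebraic and everywhere positive, yet it equals $t^2/2$ at

$$\boldsymbol\Theta=\mathbf V_1=\mathbf V_2=\begin{pmatrix}\varepsilon+t&1\\1&\varepsilon+1/t\end{pmatrix},\qquad t>0.$$

So $L$ has no minimizer, and therefore no stationary point.

## VI. CONCLUSION

Finite length and convergence of the ADM, for both full and sketched data, follow from the single inequality (1). The KL hypothesis must be placed on the whole objective, where it holds for all the standard penalties.

## APPENDIX A

We treat both theorems together. In (2), let $\ell$ be any convex quadratic and $g$ any proper lsc function. Then $L$ is proper and lsc, and $L(\mathbf Z^k)<\infty$ for $k\ge1$.

**Lemma 1.** Under (A3), there are $a,b>0$ such that the iterates (3)–(5) satisfy (1) for all $k\ge1$.

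**Lemma 2.** Let $L$ be any proper lsc function on a Euclidean space. Let $\{\mathbf Z^k\}$ be a sequence in its domain that satisfies (1) and has a cluster point $\mathbf Z^*$. Then $\mathbf Z^*$ is stationary. If $L$ has the KL property at $\mathbf Z^*$, then (7) holds and $\mathbf Z^k\to\mathbf Z^*$.

**Proof of Lemma 1:** As a function of $\boldsymbol\Theta$, the smooth part of $L$ is quadratic with Hessian $H=\nabla^2\ell+2\rho\,\mathrm{Id}$. Its minimizer is $\boldsymbol\Theta(\mathbf V)=\rho H^{-1}(\mathbf V_1+\mathbf V_2)+\text{const}$. Put

$$F(\mathbf V)=L(\boldsymbol\Theta(\mathbf V),\mathbf V),\qquad \mathbf U=\mathbf V-\mathbf V^k,\qquad \mathbf D=\mathbf V^{k+1}-\mathbf V^k.$$

Since $\boldsymbol\Theta^k=\boldsymbol\Theta(\mathbf V^k)$, completing the square gives

$$L(\boldsymbol\Theta^k,\mathbf V)=F(\mathbf V)+Q(\mathbf U_1+\mathbf U_2),\qquad Q(\mathbf X):=\tfrac{\rho^2}2\langle\mathbf X,H^{-1}\mathbf X\rangle\le\tfrac\rho4\|\mathbf X\|^2.$$

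Up to a constant, the objectives in (3) and (4) therefore add up to

$$\Phi(\mathbf V)=F(\mathbf V)+Q(\mathbf U_1+\mathbf U_2)+\tfrac{c_k}2\|\mathbf U_1\|^2+\tfrac{d_k}2\|\mathbf U_2\|^2.$$

Both are minimized exactly and the second is $\rho$-strongly convex, so

$$\Phi(\mathbf V^{k+1})+\tfrac\rho2\|\mathbf U_2-\mathbf D_2\|^2\le\Phi(\mathbf V).$$

Now use $F(\mathbf V^{k+1})=L(\mathbf Z^{k+1})$, $F(\mathbf V)\le L(\mathbf Z)$ and $\|\mathbf U_2-\mathbf D_2\|^2\ge\frac12\|\mathbf D_2\|^2-\|\mathbf U_2\|^2$ to get

$$L(\mathbf Z^{k+1})+Q(\mathbf D_1+\mathbf D_2)+\tfrac\rho4\|\mathbf D_2\|^2\le L(\mathbf Z)+\big(\rho+\tfrac{\bar c}2\big)\|\mathbf U\|^2.$$

The quadratic form in $\mathbf D$ on the left is positive definite and independent of $k$, and $\mathbf Z^{k+1}-\mathbf Z^k$ is a fixed linear image of $\mathbf D$. This gives (1). ∎

**Proof of Lemma 2:** Write $L_k=L(\mathbf Z^k)$ and $s_k=\|\mathbf Z^{k+1}-\mathbf Z^k\|$.

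*Stationarity.* Taking $\mathbf Z=\mathbf Z^k$ in (1) gives $as_k^2\le L_k-L_{k+1}$, so $L_k$ is nonincreasing. Along a subsequence tending to $\mathbf Z^*$, lower semicontinuity and (1) give

$$L(\mathbf Z^*)\le\lim_kL_k\le L(\mathbf Z)+b\|\mathbf Z-\mathbf Z^*\|^2\quad\text{for all }\mathbf Z.$$

By (T), $\mathbf Z^*$ is stationary. Taking $\mathbf Z=\mathbf Z^*$ shows that $L_k$ decreases to the finite value $L(\mathbf Z^*)$. Hence $s_k\to0$.

*One step.* Normalize $L(\mathbf Z^*)=0$, take $r,\eta,\varphi$ from (6), and put $\varphi_k=\varphi(L_k)$. Fix $\mu>0$ with $b\mu^2<a$. Discarding finitely many terms, assume that $L_k<\eta$ and $\mu s_k<r$ for all $k$. We claim that

$$\|\mathbf Z^k-\mathbf Z^*\|<r\quad\Longrightarrow\quad\mu s_k\le2(\varphi_k-\varphi_{k+1}). \tag{9}$$

We may assume $t:=\mu s_k>0$. By (1), $L>L_{k+1}\ge0$ on the closed ball of radius $t$ about $\mathbf Z^k$. Let $\mathbf W$ minimize the lsc function

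$$\varphi(L(\mathbf Z))+\frac{\|\mathbf Z-\mathbf Z^k\|^2}{2t}$$

over this ball, with minimum value $\nu$. Comparison with the center gives $\nu\le\varphi_k$, so $0<L(\mathbf W)<\eta$.

If $\mathbf W$ were interior, (T) would apply to $L$ with $h(\mathbf Z)=\varphi^{-1}\big(\nu-\|\mathbf Z-\mathbf Z^k\|^2/(2t)\big)$. This would give

$$\varphi'(L(\mathbf W))\operatorname{dist}(0,\partial L(\mathbf W))\le\|\mathbf W-\mathbf Z^k\|/t<1,$$

contrary to (6). So $\|\mathbf W-\mathbf Z^k\|=t$, and $\varphi_{k+1}+t/2\le\nu\le\varphi_k$. This proves (9).

*Summation.* Put $E_k=\mu\|\mathbf Z^k-\mathbf Z^*\|+2\varphi_k$. If $E_k<\mu r$, then (9) and the triangle inequality give $E_{k+1}\le E_k$. Since $\liminf E_k=0$, we have $E_k<\mu r$ from some index $k_0$ on. Summing (9) gives $\sum_{k\ge k_0}s_k\le2\varphi_{k_0}/\mu$. The sequence is therefore Cauchy, with limit $\mathbf Z^*$. ∎

**Proof of Theorems 1 and 2:** Unless $\|\mathbf Z^k\|\to\infty$, there is a cluster point, and the two lemmas give the conclusion. Since $L(\mathbf Z^k)$ is nonincreasing by (1), the iterates are bounded whenever $L$ is coercive. In Theorem 1, coercivity is evident from (2) when $g_\lambda$ is bounded below. ∎

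## APPENDIX B

We prove Proposition 1. Here $\boldsymbol\Theta(\mathbf V)=(\mathbf I+\mathbf V_1+\mathbf V_2)/3$. We always start with $\boldsymbol\Theta^0=\boldsymbol\Theta(\mathbf V^0)$, so the proof of Lemma 1 also covers $k=0$.

**Proof of (i):** We steer the iterates near a sequence of correlation matrices in which vanishing changes of the last column force the $(3,4)$ entry to oscillate.

*Target matrices.* Let $\theta_n=2^{-n}$ and $J=[0.40,0.41]$, and let $u_n$ alternate between the endpoints of $J$. Choose vectors $\mathbf v_1,\dots,\mathbf v_4$ with Gram matrix

$$\begin{pmatrix}1&0&1/2&-1/2\\0&1&0&0\\1/2&0&1&u_n\\-1/2&0&u_n&1\end{pmatrix}.$$

This is possible because its leading minors $1,\ 1,\ 3/4,\ (1/2-u_n)(1+u_n)$ are positive. Add the unit vector

$$\mathbf v_5=(3\mathbf v_1+4\mathbf v_2+\theta_n\mathbf v_3)/N_n,\qquad N_n=(25+3\theta_n+\theta_n^2)^{1/2},$$

and let $\mathbf C_n$ be the Gram matrix of all five. Let $\mathcal C_n$ consist of the matrices obtained from $\mathbf C_n$ by letting the $(3,4)$ and $(4,3)$ entries range over $J$.

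The only positive semidefinite member of $\mathcal C_n$ is $\mathbf C_n$. Indeed, $\mathbf z=(3,4,\theta_n,0,-N_n)^T$ satisfies $\mathbf z^T\mathbf X\mathbf z=0$ for all $\mathbf X\in\mathcal C_n$. If $\mathbf X\succeq0$, then $\mathbf X\mathbf z=0$, and the fourth row of this equation determines $X_{43}$.

The off-diagonal entries in the last column of $\mathbf C_n$ are

$$(3+\theta_n/2,\ 4,\ 3/2+\theta_n,\ -3/2+u_n\theta_n)/N_n.$$

Write them as $w_i+t_{i,n}$, where $(w_i)=(0.6,\,0.8,\,0.3,\,-0.3)$ and

$$(t_{i,n})_i=\theta_n\,(0.064,\ -0.048,\ 0.182,\ u_n/5+0.018)+O(\theta_n^2).$$

Fix $n_0$ so that, for all $n\ge n_0$ and all $i$,

$$\theta_n/25\le|t_{i,n}|\le\theta_n\le0.01,\qquad0.48\le t_{i,n+1}/t_{i,n}\le0.52. \tag{10}$$

*The penalty.* Define the closed sets

$$\mathcal A=J\cup\{0,\pm\tfrac12,w_1,\dots,w_4\},$$

$$\mathcal D=\mathcal A\cup\{w_i\pm t_{i,n}:1\le i\le4,\ n\ge n_0\}\cup\{x:|x|\ge1\}.$$

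Distinct components of $\mathcal A$ are at least $0.09$ apart. Let $\beta=0$ on $\mathcal D$, and let $\beta(x)=(x-x_-)(x_+-x)$ on each gap $(x_-,x_+)$ of $\mathcal D$. With $K=10^6$, put

$$\psi(x)=K\operatorname{dist}(x,\mathcal A)^2+101K\beta(x),\qquad p(x)=\psi(x)+(1-x^2)/4.$$

Then $p$ is continuous and nonnegative.

The penalty $g_\lambda(\mathbf X)=\sum_{i\ne j}p(X_{ij})$ is a KL function in the usual sense. Near a matrix with no off-diagonal entry among the $w_i$, it is semialgebraic. Suppose instead that such an entry equals $w_i$. The Lipschitz constant of $\psi$ on shrinking neighborhoods of $w_i$ tends to zero, while $(1-x^2)/4$ has slope of modulus at least $0.15$ at $w_i$. So all nearby subgradients of $g_\lambda$ have norm at least $0.1$, and (6) holds with $\varphi(t)=10t$. The same argument shows that $p$ and $g$ are KL functions.

*The iteration.* Write $\mathbf X=\mathbf V_1$ and $\mathbf P=2\mathbf V_2-\mathbf I$, so that $\mathbf V_2\in\Omega$ means $\mathbf P\succeq0$. Dropping an additive constant, the function $F$ of Appendix A is, on its domain,

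$$F=\sum_{i\ne j}\psi(X_{ij})+\tfrac1{12}\|\mathbf X-\mathbf P\|^2. \tag{11}$$

Step (3) chooses each off-diagonal entry of $\mathbf X^{k+1}$ to minimize

$$\psi(x)+\gamma_k(x-y)^2,\qquad\gamma_k=\frac{1+2c_k}4,\qquad y=X^k_{ij}+\frac{P^k_{ij}-X^k_{ij}}{12\gamma_k}. \tag{12}$$

We use only $\gamma_k=K$, called a *move*, and $\gamma_k=99K$, called a *hold*. Since $\operatorname{dist}(x,\mathcal A)^2-x^2$ is concave, the function in (12) is strictly concave on each gap. Its minimizers therefore lie in $\mathcal D$.

Say that an iterate *reaches stage $n$* if $\mathbf X^k\in\mathcal C_n$ and both $\mathbf X^k$ and $\mathbf P^k$ are within $\theta_n$ of $\mathbf C_n$. Start at stage $n_0$, with $\mathbf X^0=\mathbf P^0=\mathbf C_{n_0}$.

On reaching stage $n$, we have $F\le8K\theta_n^2+\theta_n^2/3\le12K\theta_n^2$. Since $F$ never increases, (11) and (12) give $|y-X_{ij}^k|\le\theta_n/1000$ from then on. Consider any such step with $\mathbf X^k\in\mathcal C_l$, where $l\in\{n,n+1\}$. There are two kinds of off-diagonal entry.

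- The entry lies in $J\cup\{0,\pm\frac12\}$. The point of $\mathcal D$ nearest to $y$ lies in the same component of $\mathcal A$. Since $\psi$ vanishes there, that point is the unique minimizer.
- The entry is $w_i+t_{i,l}$. By (10), $y=w_i+\sigma t_{i,l}$ with $|\sigma-1|\le0.05$. Comparison with $w_i$ shows that a minimizer $x$ has $|x-w_i|\le2|y-w_i|<0.03$, so $\operatorname{dist}(x,\mathcal A)=|x-w_i|$. Hence $x$ minimizes $K(x-w_i)^2+\gamma_k(x-y)^2$ over $\mathcal D$. It is thus the point of $\mathcal D$ nearest to $w_i+\frac{\gamma_k}{K+\gamma_k}\sigma t_{i,l}$. By (10), this is $w_i+t_{i,l+1}$ for a move and $w_i+t_{i,l}$ for a hold.

So one move takes $\mathbf X$ from $\mathcal C_n$ into $\mathcal C_{n+1}$, and holds keep it there.

If we held forever, the iterates would also be an ADM sequence for the penalty restricted to $\mathcal C_{n+1}$. By (11), the corresponding objective is, up to a constant,

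$$\tfrac1{12}\|\mathbf X-\mathbf P\|^2+\tfrac32\|\boldsymbol\Theta-\boldsymbol\Theta(\mathbf V)\|^2\quad\text{on }\{\mathbf X\in\mathcal C_{n+1},\ \mathbf P\succeq0\}.$$

It is convex and semialgebraic. By Theorem 1 the iterates would converge to its minimizer, at which $\mathbf X=\mathbf P=\mathbf C_{n+1}$. Finitely many holds therefore reach stage $n+1$.

This defines the weights $c_k$ inductively, and every stage is reached. Both $0.40$ and $0.41$ are then cluster points of $X^k_{34}$. ∎

For the remaining parts, let $d=2$, $\mathbf B=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\mathbf V_1^0=\mathbf V_2^0=\mathbf I+\mathbf B$. In both examples $g_\lambda$ and $L$ are semialgebraic.

**Proof of (ii):** Take $p(x)=-x^2/2$ and $c_k=d_k=1$. Each of (3)–(5) preserves the class of symmetric matrices with equal diagonal entries and nonnegative off-diagonal entries. For $x_k=(\mathbf V_1^k)_{12}$, step (3) gives $x_{k+1}=x_k+\Theta_{12}^k\ge\frac43x_k$. Hence $x_k\to\infty$. ∎

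**Proof of (iii):** Take $p=0$ and $c_k=d_k=2^k$. Then $\mathbf V_1^k=\mathbf V_2^k=\mathbf I+\tau_k\mathbf B$, where

$$\tau_0=1,\qquad\tau_{k+1}=\tau_k\Big(1-\frac1{3(1+2^k)}\Big).$$

So $\tau_k$ has a positive limit. But $L$ is convex, and its only stationary point is its minimizer $(\mathbf I,\mathbf I,\mathbf I)$. ∎
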